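\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A direct passage from detectability to observability for anti-stable systems in a non-uniform setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a linear time-varying system whose output matrix grows at most exponentially, and whose plant has non-uniform bounded growth and is non-uniformly exponentially stable backward in time, at a rate exceeding its non-uniformity exponent. A theorem of Huerta and Monz\'on states that such a system is non-uniformly completely observable if it is non-uniformly exponentially detectable through a gain that decays fast enough. We give a short direct proof, in which three elementary inequalities yield all four Gramian bounds. The proof applies to every gain of at most exponential growth. This extension matters, because we also show that the decay required in the original statement is incompatible with its other hypotheses. Under the dual assumptions, the same inequalities lead from stabilizability to controllability.
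\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear system is observable when a finite record of its output determines its state, and detectable when an observer can track that state asymptotically. For time-varying systems, Kalman \cite{Kalman} quantified observability and its dual, controllability, through bounds on Gramian matrices that are uniform in the initial time. Non-uniform versions, in which the bounds may deteriorate exponentially with the initial time, were developed by Huerta, Monz\'on and Robledo \cite{HMR} for controllability and by Huerta and Monz\'on \cite{HM} for observability. These works also study how the two properties lead to stabilizability and detectability.

Detectability alone cannot give observability, since a stable plant is detectable even when its output is zero. The converse is therefore sought for anti-stable plants, that is, plants which are stable backward in time. For bounded coefficients and uniform estimates, it was proved by Tranninger, Seeber, Steinberger and Horn \cite[Proposition 9]{Tranninger}, who adapted an argument of Ikeda, Maeda and Kodama \cite{Ikeda}. Its non-uniform counterpart is the main theorem of Huerta and Monz\'on \cite[Theorem 9]{HM2}. Both proofs argue by contradiction with the Gramian of the observer error system, so both need to know that observability survives output injection. The first takes this fact from Zhang and Zhang \cite{Zhang}. The second establishes a non-uniform version of it \cite[Theorem 8]{HM2}, which relies on two perturbation lemmas and on a theorem linking the two observability Gramians.

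In this work we prove the theorem of \cite{HM2} without any of these results. We follow a solution $x$ of the plant itself, with output $y$, over a long interval $[t,\tau]$, and show that
\begin{equation}
\label{cycle}
\|y\|_{L^2(t,\tau)}\le c_1\|x(t)\|,\qquad
\|x(t)\|\le c_2\|x(\tau)\|,\qquad
\|x(\tau)\|\le c_3\|y\|_{L^2(t,\tau)},
\end{equation}
with explicit factors $c_i$. The first two inequalities are immediate from the hypotheses, and the third takes one application of variation of constants. The three quantities are then comparable, which is what the four Gramian bounds assert.

The ingredients are classical. Writing the plant as $\dot x=(A-LC)x+Ly$ is the usual way to derive output-to-state stability from detectability; see \cite{SW} and, for infinite-dimensional systems, \cite{CMW}. The smallness of a forward transition matrix composed with a backward one is used, together with the Cauchy--Schwarz inequality, in \cite{Tranninger,HM2}, and it is also the mechanism of Russell's principle \cite{Russell,NW}. The simplification comes from treating the plant as a forced error system, whereas \cite{Tranninger,HM2} treat the error system as a forced plant. The forcing term then contains the very output that has to be estimated.

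Our proof allows the gain $L$ to grow exponentially, while \cite{HM2} requires it to decay. We show that no system satisfies that decay condition together with the other hypotheses of \cite[Theorem 9]{HM2}, so the original statement holds vacuously. The proof of our main result makes no use of this fact, and its weaker hypotheses are met by systems that are not uniformly completely observable.

\subsection{Structure of the article and notations}

Section 2 recalls the Gramian matrices, and Section 3 the non-uniform notions. Section 4 proves the main result, deduces the theorem of \cite{HM2} and examines the hypotheses. Section 5 treats controllability and stabilizability.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\Phi_V(t,s)$ for the transition matrix of $\dot x=V(t)x$. For symmetric matrices, $R\le S$ means that $v^TRv\le v^TSv$ for every vector $v$.

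\section{Preliminaries}

We study the system
\begin{equation}
\label{control}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\qquad t\in\mathbb R,
\end{equation}
with $x(t)\in\mathbb R^n$, $n\ge1$, $u(t)\in\mathbb R^p$ and $y(t)\in\mathbb R^m$. Its \textit{plant} is
\begin{equation}
\label{plant}
\dot x=A(t)x.
\end{equation}
The matrix $A$ is locally integrable. The matrices $B$, $C$ and all gains are measurable and locally bounded.

For $t<\tau$, the two observability Gramians are
\begin{align*}
M(t,\tau)&=\int_t^\tau\Phi_A^T(s,t)C^T(s)C(s)\Phi_A(s,t)\,ds,\\
N(t,\tau)&=\int_t^\tau\Phi_A^T(s,\tau)C^T(s)C(s)\Phi_A(s,\tau)\,ds.
\end{align*}
A solution of \eqref{plant} satisfies $x(s)=\Phi_A(s,t)x(t)=\Phi_A(s,\tau)x(\tau)$. Hence both Gramians measure the energy of the output $y=Cx$:
\begin{equation}
\label{energy}
x(t)^TM(t,\tau)x(t)=\|y\|_{L^2(t,\tau)}^2=x(\tau)^TN(t,\tau)x(\tau).
\end{equation}
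The two controllability Gramians are
\begin{align*}
W(t,\tau)&=\int_t^\tau\Phi_A(t,s)B(s)B^T(s)\Phi_A^T(t,s)\,ds,\\
\widetilde W(t,\tau)&=\int_t^\tau\Phi_A(\tau,s)B(s)B^T(s)\Phi_A^T(\tau,s)\,ds.
\end{align*}

\section{Non-uniform framework for observability and detectability}

The following notions are those of \cite{HM2}. We allow every non-uniformity exponent to vanish, so that the uniform case is included.

\begin{definition}
The plant \eqref{plant} has non-uniform bounded growth, with constants $K_0,a>0$ and $\varepsilon\ge0$, if
\[
\|\Phi_A(t,s)\|\le K_0e^{\varepsilon|s|+a|t-s|}\qquad\text{for all }t,s\in\mathbb R.
\]
\end{definition}

\begin{definition}
\label{defNUCO}
The system \eqref{control} is non-uniformly completely observable \textnormal{(NUCO)} if there are numbers $\nu_0,\nu_1,\bar\nu_0,\bar\nu_1\ge0$ and positive functions $\vartheta_0,\vartheta_1,\varrho_0,\varrho_1,\sigma_0$ such that, whenever $t\in\mathbb R$ and $\sigma\ge\sigma_0(t)$,
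\begin{align*}
e^{-2\nu_0|t|}\vartheta_0(\sigma)I&\le M(t,t+\sigma)\le e^{2\nu_1|t|}\vartheta_1(\sigma)I,\\
e^{-2\bar\nu_0|t|}\varrho_0(\sigma)I&\le N(t,t+\sigma)\le e^{2\bar\nu_1|t|}\varrho_1(\sigma)I.
\end{align*}
It is uniformly completely observable if these bounds hold with zero exponents for one fixed $\sigma>0$ and all $t$.
\end{definition}

\begin{definition}
The system $\dot x=V(t)x$ is non-uniformly exponentially stable \textnormal{(NUES)} forward, with constants $K\ge1$, $\alpha>0$ and $\mu\ge0$, if
\[
\|\Phi_V(t,s)\|\le Ke^{\mu|s|-\alpha|t-s|}
\]
for all $t\ge s$. It is \textnormal{NUES} backward if this estimate holds for all $t\le s$.
\end{definition}

\begin{definition}
The system \eqref{control} is non-uniformly exponentially detectable \textnormal{(NUED)}, with gain $L$ and constants $K_e,\alpha_e,\mu_e$, if the error system
\[
\dot e=E(t)e,\qquad E(t)=A(t)-L(t)C(t),
\]
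is \textnormal{NUES} forward with these constants.
\end{definition}

\section{Main result; from detectability to observability}

\subsection{Statement and proof}

\begin{theorem}
\label{main}
Let the plant \eqref{plant} have non-uniform bounded growth with constants $K_0,a,\varepsilon$, and be \textnormal{NUES} backward with constants $K,\alpha,\mu$. Let \eqref{control} be \textnormal{NUED} with gain $L$ and constants $K_e,\alpha_e,\mu_e$. Assume that $\mu<\alpha+\alpha_e$ and that, for some $\mathcal C,\mathcal L>0$ and $\gamma,\lambda\ge0$,
\[
\|C(t)\|\le\mathcal Ce^{\gamma|t|},\qquad \|L(t)\|\le\mathcal Le^{\lambda|t|}\qquad\text{for all }t\in\mathbb R.
\]
Then \eqref{control} is \textnormal{NUCO}, with
\begin{equation}
\label{sigma0}
\sigma_0(t)=\frac{\ln(2KK_e)+(\mu+\mu_e)|t|}{\alpha+\alpha_e-\mu}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t\in\mathbb R$ and $\sigma\ge\sigma_0(t)$. Put $\tau=t+\sigma$ and $r=|t|+\sigma$, so that $|s|\le r$ on $[t,\tau]$. By \eqref{sigma0},
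\begin{equation}
\label{half}
\|\Phi_E(\tau,t)\Phi_A(t,\tau)\|\le KK_e\,e^{(\mu+\mu_e)|t|-(\alpha+\alpha_e-\mu)\sigma}\le\tfrac12 .
\end{equation}
Let $x$ be any solution of \eqref{plant}, and set $y=Cx$ and $Y=\|y\|_{L^2(t,\tau)}$. Bounded growth with the bound on $C$, and backward stability, give respectively
\begin{align}
Y&\le c_1\|x(t)\|, & c_1&=K_0\mathcal C\sqrt\sigma\,e^{a\sigma+(\gamma+\varepsilon)r},\label{one}\\
\|x(t)\|&\le c_2\|x(\tau)\|, & c_2&=Ke^{\mu r}.\label{two}
\end{align}
Since $\dot x=Ex+Ly$ and $x(t)=\Phi_A(t,\tau)x(\tau)$, variation of constants yields
\[
x(\tau)=\Phi_E(\tau,t)\Phi_A(t,\tau)x(\tau)+\int_t^\tau\Phi_E(\tau,s)L(s)y(s)\,ds.
\]
By \eqref{half}, the first term has norm at most $\frac12\|x(\tau)\|$. In the integral we have $\|\Phi_E(\tau,s)L(s)\|\le K_e\mathcal Le^{(\mu_e+\lambda)r}$, so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{three}
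\|x(\tau)\|\le c_3Y,\qquad c_3=2K_e\mathcal L\sqrt\sigma\,e^{(\mu_e+\lambda)r}.
\end{equation}
As $x$ varies, each of $x(t)$ and $x(\tau)$ ranges over $\mathbb R^n$. Thus \eqref{one}--\eqref{three} and \eqref{energy} imply
\begin{equation}
\label{bounds}
(c_2c_3)^{-2}I\le M(t,\tau)\le c_1^2I,\qquad c_3^{-2}I\le N(t,\tau)\le(c_1c_2)^2I.
\end{equation}
Each $c_i$ is a positive function of $\sigma$ times an exponential in $|t|$. These are therefore the bounds of Definition \ref{defNUCO}, with $\nu_0=\mu+\mu_e+\lambda$, $\nu_1=\gamma+\varepsilon$, $\bar\nu_0=\mu_e+\lambda$ and $\bar\nu_1=\gamma+\varepsilon+\mu$.
\end{proof}

The main theorem of Huerta and Monz\'on is a particular case.

\begin{corollary}[{\cite[Theorem 9]{HM2}}]
\label{original}
Let the plant \eqref{plant} have non-uniform bounded growth with constants $K_0,a,\varepsilon$, and be \textnormal{NUES} backward with constants $K,\alpha,\mu$, where $\alpha>\mu$. Let \eqref{control} be \textnormal{NUED} with gain $L$, and assume that for all $t\in\mathbb R$,
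\[
\|C(t)\|\le\mathcal Ce^{\gamma|t|},\qquad\|L(t)\|\le\mathcal Le^{-\ell|t|},
\]
where $\gamma\ge0$, $\ell>\alpha+\mu$ and $\ell>\gamma+\varepsilon$. Then \eqref{control} is \textnormal{NUCO}.
\end{corollary}

\begin{proof}
Here $\mu<\alpha<\alpha+\alpha_e$ and $\ell>0$, so Theorem \ref{main} applies with $\lambda=0$.
\end{proof}

\begin{remark}
If $\varepsilon=\mu=\mu_e=\gamma=\lambda=0$, then $\sigma_0$ and the $c_i$ do not depend on $t$, and \eqref{bounds} gives uniform complete observability. The proof involves only the interval $[t,\tau]$, so it is equally valid on $[0,+\infty)$. It thus also recovers the implication from detectability to observability in \cite[Proposition 9]{Tranninger}, without the output injection lemma used there.
\end{remark}

\subsection{About the hypotheses}

Nothing in this subsection is needed for the proofs above. We first explain why it is important to remove the decay of the gain.

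\begin{proposition}
\label{empty}
Under the hypotheses of Theorem \ref{main},
\[
\int_0^{\infty}\|L(s)C(s)\|\,ds=+\infty .
\]
Consequently, no system satisfies all the hypotheses of Corollary \ref{original}.
\end{proposition}

\begin{proof}
Liouville's formula gives
\[
\det\big(\Phi_E(\tau,0)\Phi_A(0,\tau)\big)=\exp\Big(-\int_0^\tau\operatorname{tr}\big(L(s)C(s)\big)\,ds\Big).
\]
By the first inequality in \eqref{half}, the left side tends to $0$ as $\tau\to+\infty$. Since $|\operatorname{tr}(LC)|\le n\|LC\|$, the first claim follows. The hypotheses of Corollary \ref{original} imply those of Theorem \ref{main}, but they also give $\|L(s)C(s)\|\le\mathcal L\mathcal Ce^{-(\ell-\gamma)|s|}$ with $\ell>\gamma$, which is integrable.
\end{proof}

In contrast, the hypotheses of Theorem \ref{main} can be met, even outside the uniform theory. The next example uses the coefficient $t\sin t$, a standard source of non-uniform behavior (see \cite{BV}).

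\begin{example}
Take $n=m=1$, $A(t)=4+t\sin t$, $C=1$ and $L=6$. Since $\sin h-h\cos h$ is a primitive of $h\sin h$,
\[
\Big|\int_s^th\sin h\,dh\Big|\le2+|s|+|t|\le2+2|s|+|t-s|.
\]
Hence Theorem \ref{main} applies with $K_0=K=K_e=e^2$, $\varepsilon=\mu=\mu_e=2$, $a=5$, $\alpha=3$, $\alpha_e=1$ and $\gamma=\lambda=0$. In fact, every hypothesis of Corollary \ref{original} holds except the decay of $L$.

For $t_k=2k\pi$, $k\ge1$, and $0\le h\le\pi$, we have $\Phi_A(t_k+h,t_k)\ge e^{t_k(1-\cos h)}$. So $M(t_k,t_k+\sigma)\to+\infty$ for each fixed $\sigma>0$, and the system is not uniformly completely observable.
\end{example}

\begin{example}
The inequality $\mu<\alpha+\alpha_e$ cannot be relaxed to $\mu\le\alpha+\alpha_e$. Take $n=m=1$, $A(t)=-\tanh t$ and $C=L=0$. For all $t,s\in\mathbb R$,
\[
\Phi_E(t,s)=\Phi_A(t,s)=\frac{\cosh s}{\cosh t}\le2e^{|s|-|t|}\le2e^{2|s|-|t-s|}.
\]
All the other hypotheses of Theorem \ref{main} hold with $\alpha=\alpha_e=1$ and $\mu=2$, yet both observability Gramians vanish.
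\end{example}

\section{Consequence of duality; from stabilizability to controllability}

The same three inequalities hold along solutions of the adjoint equation, with the ends of the interval exchanged. This gives the controllability counterpart of Theorem \ref{main}.

\begin{definition}
The system \eqref{control} is non-uniformly completely controllable \textnormal{(NUCC)} if the non-uniform bounds of Definition \ref{defNUCO} hold with $W$ and $\widetilde W$ in place of $M$ and $N$.
\end{definition}

\begin{theorem}
\label{dual}
Let the plant \eqref{plant} have non-uniform bounded growth with constants $K_0,a,\varepsilon$, and be \textnormal{NUES} backward with constants $K,\alpha,\mu$. Let $F$ be a feedback gain such that $\dot x=G(t)x$, with $G=A-BF$, is \textnormal{NUES} forward with constants $K_e,\alpha_e,\mu_e$. Assume that $\mu<\alpha+\alpha_e$ and that, for some $\mathcal C,\mathcal L>0$ and $\gamma,\lambda\ge0$,
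\[
\|B(t)\|\le\mathcal Ce^{\gamma|t|},\qquad\|F(t)\|\le\mathcal Le^{\lambda|t|}\qquad\text{for all }t\in\mathbb R.
\]
Then \eqref{control} is \textnormal{NUCC}, with $\sigma_0$ given by \eqref{sigma0}.
\end{theorem}

\begin{proof}
Keep $t,\sigma,\tau,r$ and $c_1,c_2,c_3$ as in the proof of Theorem \ref{main}; then \eqref{half} holds with $G$ in place of $E$. Let $\xi$ be any solution of $\dot\xi=-A^T\xi$, and set $z=B^T\xi$ and $Z=\|z\|_{L^2(t,\tau)}$. From $\xi(s)=\Phi_A^T(t,s)\xi(t)=\Phi_A^T(\tau,s)\xi(\tau)$ we obtain
\[
\xi(t)^TW(t,\tau)\xi(t)=Z^2=\xi(\tau)^T\widetilde W(t,\tau)\xi(\tau),
\]
as well as $Z\le c_1\|\xi(\tau)\|$ and $\|\xi(\tau)\|\le c_2\|\xi(t)\|$. The function $s\mapsto\Phi_G^T(s,t)\xi(s)$ has derivative $-\Phi_G^T(s,t)F^T(s)z(s)$, so
\[
\xi(t)=\Phi_G^T(\tau,t)\Phi_A^T(t,\tau)\xi(t)+\int_t^\tau\Phi_G^T(s,t)F^T(s)z(s)\,ds.
\]
The estimate \eqref{half} was obtained by multiplying the norms of the two factors, so the first term has norm at most $\frac12\|\xi(t)\|$. Since $\|\Phi_G^T(s,t)F^T(s)\|\le K_e\mathcal Le^{(\mu_e+\lambda)r}$, the Cauchy--Schwarz inequality gives $\|\xi(t)\|\le c_3Z$. Therefore
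\[
c_3^{-2}I\le W(t,\tau)\le(c_1c_2)^2I,\qquad(c_2c_3)^{-2}I\le\widetilde W(t,\tau)\le c_1^2I,
\]
and these bounds have the required form.
\end{proof}

\begin{remark}
Taking $\lambda=0$ gives \cite[Theorem 12]{HM2}, where we read the growth condition on $C$ as the corresponding condition on $B$. In \cite[Definition 7]{HM2} the weights are written with $t$ instead of $|t|$. That version also follows: after replacing $\sigma_0(t)$ by $\max\{\sigma_0(t),|t|\}$ we have $r\le2\sigma$, so the bounds hold with all four exponents equal to zero.
\end{remark}

\end{document}
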